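# What does it cost not to know the censoring weights? Minimax cause-of-failure prediction sets under competing risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration of a right-censored label uses inverse probabilities of censoring. When they are estimated and no outcome model is assumed, general coverage bounds lose a term linear in the estimation error. We show that the unavoidable cost is of second order. For an arbitrary model of covariate-dependent censoring, we construct cause-of-failure prediction sets that cover with probability at least $1-\alpha$ in finite samples, for every score and every outcome law. With $M$ candidate censoring laws, their over-coverage and, under a regularity condition, their excess size are $O(\log(Mn)/n)$. With metric entropy $u^{-p}$, the rate is $n^{-2/(2+p)}$ for $p<2$ and $n^{-1/p}$ for $p>2$. These rates are optimal in the worst case over models. Conformal calibration with separately fitted weights cannot attain them: its coverage error can be as large as $\sqrt{\log M/n}$ and $n^{-1/(2+p)}$. The construction extends to Cox censoring with $d$ unknown coefficients and an unknown baseline hazard, at a cost of $O(d\log^2 n/n)$.

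## 1 Introduction

A cause-of-failure prediction set lists the states that a subject may occupy at a fixed horizon, either event-free or failed from one of $K$ causes. Calibrating such a set takes labelled subjects, and censoring hides some of the labels. Yang and Zhao (2026) show that discarding the unlabelled subjects can move coverage in either direction, even when the fitted class probabilities are exact. Weighting restores a floor of $1-\alpha-\Delta_w$, where $\Delta_w$ is an $L^1$ error of the fitted weights. In their designs, what matters is whether censoring can be modelled. They also point out that $\Delta_w$ involves the unknown censoring law and so cannot be reported.

Suppose then that censoring can be modelled, in the sense that its conditional law belongs to a known class $\mathcal G$. One can secure coverage by taking the worst case over a confidence set for the weights, but the prediction sets then grow in proportion to the radius of that confidence set. Doubly robust methods reduce the error only when a second model, for the outcome, is consistent. We ask how much an analyst must pay who knows $\mathcal G$ and nothing about the outcome. There are three results.

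1. *The cost of unknown weights is of second order.* For every $\mathcal G$ we give a procedure with coverage between $1-\alpha$ and $1-\alpha+O(\rho_n)$, and with excess size $O(\rho_n)$ at regular laws (Theorem 1). For large finite models, and for entropy exponents $p<2$, the rate $\rho_n$ is the square of the rate at which the weights can be learned. The main device is a rule for imputing censored outcomes. It does not try to predict them. It forces all plausible censoring laws to report nearly the same miscoverage, through an inequality that holds for every data set.

2. *The baseline censoring hazard need not be modelled.* The same conclusions hold, with $n/\log n$ in place of $n$, when only the relative risk of censoring lies in a known class (Theorem 2). This includes linear, sparse and nonlinear Cox models.

3. *The rates are optimal, and fitted weights miss them.* Every valid procedure pays these rates for some model, at a law where the score is exact and complete-case calibration would have been valid. On the same family of models, weighted conformal calibration has first-order coverage error however the censoring law is fitted to follow-up data (Theorem 3).

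**Table 1.** Worst-case rates over censoring models of a given size. The price is the smallest excess set size compatible with coverage $1-\alpha$.

| censoring model | coverage error with fitted weights, at least | price |
|---|---|---|
| $M$ laws, $n^4\le M\le e^n$ | $\sqrt{\log M/n}$ | $\log M/n$ |
| entropy $u^{-p}$, $p<2$ | $n^{-1/(2+p)}$ | $n^{-2/(2+p)}$ |
| entropy $u^{-p}$, $p>2$ | $n^{-1/(2+p)}$ | $n^{-1/p}$ |

**Related work.** Weighted conformal prediction comes from Tibshirani et al. (2019), and its first-order penalty from Lei and Candès (2021). Penalties of that kind appear for censored times in Candès, Lei and Ren (2023), Davidov et al. (2025) and Yi et al. (2025). Farina et al. (2026) and Mao (2026) augment the weights with an outcome model. Mao's finite-sample floor loses a term of order $n^{-1/2}$ and the product of two estimation errors, which is again of first order if the outcome model is wrong. Bhattacharyya and Barber (2024) improve on the first-order penalty when the weights depend only on membership of finitely many groups.

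For estimation of a mean, the closest result is that of Wang and Shah (2020). They obtain second-order bias under a sparse logistic propensity and an arbitrary outcome regression, by choosing the augmentation to balance the observed covariates. Hirshberg and Wager (2021) and Gu et al. (2026) balance general function classes, and Kim et al. (2022) use one predictor that is accurate against a class of propensities. Under censoring, the quantity to be balanced depends on how long the subject stays at risk, which the covariates do not determine. Lemma 2 addresses this. We also need exact coverage, and accuracy well below $n^{-1/2}$.

Several tools are borrowed. The augmented loss is that of Robins and Rotnitzky (1992). Choosing predictions so that a family of bets cannot gain is defensive forecasting (Vovk, Takemura and Shafer, 2005), used here with the update of Cesa-Bianchi, Mansour and Stoltz (2007). The confidence set uses the test statistic of Baraud and Birgé (2018), and maximising over it follows Berger and Boos (1994). Rounding bounded variables to Bernoulli variables is a known route to exact tests (Schlag, 2008). The lower bound perturbs selection and outcome together, as in Robins and Ritov (1997).

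## 2 Problem and procedures

The setting is that of Yang and Zhao (2026). With covariates $X$, event time $T>0$, cause $\varepsilon\in\{1,\dots,K\}$ and horizon $t^\star$, the label is $Y=\varepsilon\mathbf 1\{T\le t^\star\}$. For a censoring time $C\ge0$, put
$$m=\min(T,t^\star),\qquad \tilde m=\min(m,C),\qquad \Delta=\mathbf 1\{C\ge m\}.$$
We observe $(X,\tilde m,\Delta)$, and also $Y$ if $\Delta=1$. Given a score $s(x,\ell)$ and $\alpha\in(0,1)$, write $V=s(X,Y)$ and $R(v)=\mathbb P(V\ge v)$. The benchmark is the oracle threshold set
$$S^\star(x)=\{\ell:R(s(x,\ell))\ge\alpha\},$$
whose coverage is exactly $1-\alpha$ when $V$ has a continuous distribution.

A censoring model $\mathcal G$ is a class of conditional survival functions $G(t\mid x)=\mathbb P_G(C\ge t\mid X=x)$. Let $d_H$ be the $L^2$ distance between root densities. Let $d_\infty(G,G')$ be the supremum over $x$ of $d_H$ between the two laws of $\min(C,t^\star)$ given $X=x$. The entropy $H(u)$ is the logarithm of the size of a smallest $u$-net in $(\mathcal G,d_\infty)$.

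**Assumption 1 (Independent censoring).** $C$ is independent of $(T,\varepsilon)$ given $X$.

**Assumption 2 (Model and positivity).** The true censoring law $G^\star$ lies in $\mathcal G$, and $H(u)<\infty$ for $u>0$. Every $G\in\mathcal G$ has $G(t^\star\mid x)\ge g_{\min}>0$ for all $x$. We write $W=1/g_{\min}$.

**Assumption 3 (Sample splitting).** The score and $\mathcal G$ are fixed, possibly after conditioning on a training sample. The $n\ge1/\alpha$ calibration subjects and the test subject are i.i.d.

The rate in our results is
$$\rho_n=\inf_{0<\delta'\le\delta\le1}\Big\{\delta^2+\frac{H(\delta)+\log n}{n}+\delta'+\frac1{\sqrt n}\int_{\delta'}^{\delta}\sqrt{H(u)}\,du\Big\}.\tag{1}$$

We compare two procedures. The *weighted* procedure of Yang and Zhao uses fitted weights $\hat w=1/\hat G(m\mid X)\in[1,W]$ and an atom $A\in[0,W]$ that may depend on the test covariates. It returns the labels whose score is at most
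$$\hat q=\inf\Big\{q:\sum_i\Delta_i\hat w_i\mathbf 1\{V_i\le q\}\ge(1-\alpha)\Big(A+\sum_i\Delta_i\hat w_i\Big)\Big\}.\tag{2}$$

The new procedure, which we call *balanced*, has four steps. Fix $(\delta',\delta)$ at which the bracket in (1) is at most $2\rho_n$. Put $\delta_l=2^{-l}\delta$, let $J\ge0$ be the least integer with $\delta_J\le4\delta'$, and let $\mathcal N_l$ be a smallest $\delta_l$-net for $0\le l\le J$.

**Step 1: a confidence set.** Let $p_{G,i}$ be the density of $\tilde m_i$ given $(X_i,m_i)$ under $G$. At the observed point it equals $G(m_i\mid X_i)$ if $\Delta_i=1$, and the censoring density at $C_i$ otherwise. Hence, for $G,G'\in\mathcal N_0$, one can compute
$$\Xi(G,G')=\sum_{i=1}^n\frac{\sqrt{p_{G',i}}-\sqrt{p_{G,i}}}{\sqrt{p_{G',i}}+\sqrt{p_{G,i}}}(\tilde m_i),\qquad 0/0=0.\tag{3}$$
Call $G\in\mathcal N_0$ *retained* if, for every $G'\in\mathcal N_0$,
$$\Xi(G,G')\le\tau:=8n\delta^2+16\{H(\delta)+\log n\}.$$
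Let $\hat{\mathcal G}$ consist of all members of $\mathcal G$ within $\delta$ of a retained point.

The other steps are run separately for each score value $v$ to be tested. Put $f_i=\mathbf 1\{V_i\ge v\}$.

**Step 2: losses.** For $t<t^\star$ let $w_{G,i}(t)=1/\mathbb P_G(C>t\mid X_i)$, with $w_{G,i}(0-)=1$. Given an imputation $h_i:[0,t^\star)\to[0,1]$, put $\tilde f_i=f_i$ if $\Delta_i=1$ and $\tilde f_i=h_i(C_i)$ otherwise. Define
$$L_i(G)=\tilde f_i+\int_{[0,\tilde m_i)}\{\tilde f_i-h_i(t)\}\,dw_{G,i}(t).\tag{4}$$

**Step 3: imputation.** The pairs of level $0$ are all ordered pairs from $\mathcal N_0$. The pairs of level $l\in\{1,\dots,J\}$ are the ordered pairs from $\mathcal N_{l-1}\cup\mathcal N_l$ at distance at most $3\delta_l$. Each pair $a$ has a capital $\kappa_{a,0}$, obtained by dividing $2^{-l-1}$ equally among the pairs of its level. It also has a step size
$$\eta_a=\frac1{4W}\quad(l=0),\qquad \eta_a=\frac{\min\{1,\sqrt{H_l/n}\}}{2z_l}\quad(l\ge1),$$
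where $H_l=H(\delta_l)+l$ and $z_l=36W^3\delta_l$. Write $a=(G_a,G_a')$. For $i=1,\dots,n$ in turn, set
$$D_i(t)=\sum_a\kappa_{a,i-1}\,\eta_a\{w_{G_a,i}(t)-w_{G_a',i}(t)\},\qquad h_i(t)=\mathbf 1\{D_i(t)>0\},\tag{5}$$
and then
$$Z_{a,i}=L_i(G_a)-L_i(G'_a),\qquad \kappa_{a,i}=\kappa_{a,i-1}(1+\eta_aZ_{a,i}).$$

**Step 4: decision.** Let $\psi(y)=\frac12+\frac y{4W}$, and draw one independent uniform variable $U$. Let $Q_G(v)$ be the $U$-quantile of a sum of independent Bernoulli variables with means $\psi(L_1(G)),\dots,\psi(L_n(G))$. Put
$$\phi_j(y)=\mathbb P\{\mathrm{Bin}(n,\psi(y))\le j\},\qquad \bar\phi_j=\int_0^1\phi_j(y)\,dy,$$
and let $k\ge-1$ be the largest integer with $\bar\phi_k\le\alpha-1/n$. The output is
$$\hat S(x)=\{\ell:\ Q_G(s(x,\ell))>k\text{ for some }G\in\hat{\mathcal G}\}.\tag{6}$$

No weight or atom is assigned to the test subject. The next condition is used only for statements about set size.

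**Assumption 4 (Regular threshold).** $V$ has a continuous distribution. There are positive constants $c_0,\lambda_0,\lambda_1$ such that, on $\{v:|R(v)-\alpha|<c_0\}$, the measure $\nu(dv)=\sum_\ell\mathbb P\{s(X,\ell)\in dv\}$ has a density $\lambda$ with respect to the law of $V$, and $|\lambda(v)-\lambda_0|\le\lambda_1|R(v)-\alpha|$.

For the true score $s(x,\ell)=1-\mathbb P(Y=\ell\mid X=x)$ one has $\lambda(v)=1/(1-v)$. The assumption then holds if $V$ has a density that is bounded away from zero near its $(1-\alpha)$-quantile.

## 3 Coverage and size of the balanced procedure

Write $d_i(G,G')=d_H(p_{G,i},p_{G',i})$. Under the true censoring law, the loss is unbiased whatever is imputed.

**Lemma 1 (Losses).** *Let Assumptions 1 to 3 hold, and let $h_i$ be determined by $X_i$ and the earlier subjects. Then $|L_i(G)|\le W$, the conditional mean of $L_i(G^\star)$ given the earlier subjects is $R(v)$, and*
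$$|L_i(G)-L_i(G')|\le12W^3d_i(G,G')\le12W^3d_\infty(G,G').$$

This leaves the imputation free to make the candidate laws agree.

**Lemma 2 (Balance).** *With the imputation (5), for every data set and every pair $a$,*
$$\sum_iZ_{a,i}\le\eta_a\sum_iZ_{a,i}^2+\frac1{\eta_a}\log\frac1{\kappa_{a,0}}.$$

The left side is linear in the difference between two sets of weights, and the sum on the right is quadratic in it. The confidence set controls that quadratic term.

**Lemma 3 (Confidence set).** *Let Assumptions 1 and 3 hold, and fix $G_0^\star\in\mathcal N_0$ within $2\delta$ of $G^\star$. With probability at least $1-1/n$, the point $G_0^\star$ is retained and every retained $G$ has $\sum_id_i^2(G_0^\star,G)\le16\tau$.*

**Theorem 1 (Coverage and size).** *Under Assumptions 1 to 3, the balanced procedure satisfies the following for every score and every law of $(X,T,\varepsilon)$.*

*(i) $\mathbb P\{Y\in\hat S(X)\}\ge1-\alpha$.*

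*(ii) If $V$ has a continuous distribution, then for a constant $B$ depending only on $W$,*
$$\mathbb P\{Y\in\hat S(X)\}\le1-\alpha+B\rho_n,\qquad \mathbb P\{Y\in\hat S(X)\,\triangle\,S^\star(X)\}\le B(n^{-1/2}+\rho_n).$$

*(iii) Under Assumption 4, $\mathbb E|\hat S(X)|-\mathbb E|S^\star(X)|\le B'\rho_n$, where $B'$ depends only on $W,K,c_0,\lambda_0,\lambda_1$.*

*Proofs.* See Appendix A.

The second bound in (ii) implies that coverage conditional on the calibration data and $U$ is, on average, within $B(n^{-1/2}+\rho_n)$ of nominal.

**Remark 1 (A misspecified model).** Suppose that $G^\star$ satisfies positivity but is only within $\epsilon\le\delta$ of some $G\in\mathcal G$. By Lemma 3, $G\in\hat{\mathcal G}$ with probability at least $1-1/n$. By the proof of Lemma 1, $L_i(G)$ has conditional mean at least $R(v)-12W^3\epsilon$. The proof of (i) then gives the floor $1-\alpha-12W^3\epsilon$. Only the distance from the truth to the model enters this floor, and the error of estimation within the model does not.

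## 4 Cox censoring with an unknown baseline

A nonparametric baseline hazard would dominate the entropy in (1). It can be eliminated by comparing subjects who are at risk together.

**Assumption 5 (Relative-risk model).** Given $X$, the censoring time has cumulative hazard $\int_0^tr^\star(u,X)\,d\Lambda_0(u)$. The unknown $\Lambda_0$ is continuous and finite on $[0,t^\star]$. The function $r^\star$ lies in a fixed class $\mathcal R$ whose members satisfy $|\log r|\le B_0$.

In this section $d_\infty(r,r')=\sup|\log r-\log r'|$. The entropy $H$, assumed finite, and the rate (1) refer to $\mathcal R$.

Choose $s_0\in(0,1]$ and form $N=\lfloor n/b\rfloor$ blocks of $b=\lceil16s_0^{-1}\log n\rceil$ subjects. For an observed censoring $e$, let $t_e$ be its time and $i_e$ its subject. Let $\mathcal A_e$ be the set of subjects in its block with $\tilde m_i\ge t_e$. Call $e$ *counted* if $|\mathcal A_e|\ge s_0b/2$. Using counted censorings only, define
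$$p_{r,e}(i)=\frac{r(t_e,X_i)}{\sum_{j\in\mathcal A_e}r(t_e,X_j)}\quad(i\in\mathcal A_e),\qquad w_{r,i}(t)=\prod_{e:\ t_e\le t,\ i\in\mathcal A_e}\frac1{1-p_{r,e}(i)}.$$
Run the balanced procedure with $W=\exp(4e^{2B_0}/s_0)$, with nets chosen for $\rho_N$, and with three changes.

- The sum (3) runs over counted censorings and uses $p_{r,e}(i_e)$. The formula for $\tau$ is unchanged.
- In (4), a subject whose censoring is not counted has $\tilde f_i=1$.
- Steps 3 and 4 treat blocks as units, with $N$ in place of $n$. The loss of a block is the mean of its subjects' losses. Each subject has its own imputation (5), computed from the capitals at the start of its block.

**Theorem 2 (Cox censoring).** *Under Assumptions 1, 3 and 5, with $N\ge1/\alpha$, this procedure has coverage at least $1-\alpha$. If $\mathbb P\{\min(T,C)\ge t^\star\}\ge s_0$, then parts (ii) and (iii) of Theorem 1 hold with $N$ in place of $n$.*

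*Proof.* See Appendix A.

For $r=\exp(\beta^\top x)$ in dimension $d$, with $\|x\|_2\le1$ and $\|\beta\|_2\le B_0$, one has $H(u)\le d\log(1+2B_0/u)$. Taking $\delta=\delta'=1/N$ gives $\rho_N=O(d\log^2n/n)$. If instead $\|x\|_\infty\le1$, $\|\beta\|_1\le B_0$ and at most $d_0$ coefficients are nonzero, the rate is $O\{d_0\log(dn)\log n/n\}$, with no condition on the design. A poor choice of $s_0$ can enlarge the sets but cannot break the coverage floor.

## 5 Lower bounds

In the hard model, censoring depends on at most one of $M$ binary covariates, and the analyst does not know which. Let $X=(X',\sigma_1,\dots,\sigma_M)$, where the $\sigma_j$ are independent fair signs, independent of $X'$. Fix class probabilities $\pi_\ell(X')$ bounded away from zero, and take $s=1-\pi$. Under the outcome law $P_0$, the label has conditional law $\pi(X')$ and no failure precedes $t^\star$, so that $m=t^\star$. Assume that $V$ is continuously distributed.

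Let $g_{\min}<1$ and $g_0=(1+g_{\min})/2$. Define $\mathcal G_{M,\gamma}=\{G_0,\dots,G_M\}$ by
$$G_0(t^\star\mid X)=g_0,\qquad G_j(t^\star\mid X)=g_0(1+\gamma\sigma_j),$$
with the remaining mass of $C$ spread uniformly on $[0,t^\star)$. At $(P_0,G_0)$ the score is exact and $\Delta$ is independent of $(X,Y)$, so no weights are needed there.

**Theorem 3 (Lower bounds).** *There are positive constants $c,B$, depending only on $\alpha$, $K$, $g_{\min}$ and the law of $\pi(X')$, such that the following hold whenever $M\ge n^4$ and $0<\gamma\le\gamma_n:=c\min\{1,\sqrt{\log M/n}\}$.*

*(i) Let $S$ be any set-valued procedure, possibly randomised, with coverage at least $1-\alpha$ for every outcome law and every $G^\star\in\mathcal G_{M,\gamma}$. Then at $(P_0,G_0)$,*
$$\mathbb E|S(X)|-\mathbb E|S^\star(X)|\ge c\gamma\gamma_n-2/n.$$

*(ii) Let $\hat G$ in (2) be fitted by any method to an independent sample of $n$ triples $(X,\tilde m,\Delta)$. For some outcome law and some $G^\star\in\mathcal G_{M,\gamma}$, the coverage of (2) differs from $1-\alpha$ by at least $c\gamma-Bn^{-1/2}$.*

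**Corollary 1 (Rates).** *For every model in a row of Table 1, $\rho_n$ is at most a constant times the price in that row. Conversely, for all large $n$, some model in the row forces every valid procedure to have excess size of that order, at a law satisfying Assumption 4 with constants free of $n$. Some model in the row also forces the stated coverage error on the weighted procedures of Theorem 3(ii).*

*Proofs.* See Appendix A.

## 6 Discussion and limitations

A correct censoring model gives a coverage floor with no unknown penalty, and no outcome model is needed to remove the first-order cost of estimating the weights. Theorem 3(ii) shows that this gain requires a different procedure, since a sharper analysis of separately fitted weights could not deliver it. Theorem 3(i) adds a point about when weights are needed. Even at a law where complete-case calibration is valid, the data may be unable to exclude laws where it is not, and a valid procedure pays for that possibility.

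The results concern rates. The constants are polynomial in $1/g_{\min}$ in Theorem 1 and much larger in Theorem 2. The procedure enumerates nets whose size is exponential in the dimension, and we have not tested it numerically. It is randomised and depends on the order of the subjects. Near the oracle threshold, its sets need not be nested in the score. The rounding in Step 4 adds variance, so we do not claim semiparametric efficiency.

The lower bounds are worst cases over models of a given entropy, and a particular model may be cheaper. Logarithmic gaps remain for small $M$, at $p=2$, and for the unknown baseline. Coverage is pooled over labels, and per-cause coverage is not treated.

## A Deferred proofs

The symbol $\lesssim$ hides constants with the dependence allowed in the statement being proved.

### Proof of Lemma 1

Drop the index $i$ and rewrite (4) as
$$L=\tilde f\,w(\tilde m-)-\int_{[0,\tilde m)}h\,dw.$$
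The first term lies in $[0,W]$ and the integral in $[0,W-1]$, so $|L|\le W$.

If $F$ is the conditional law of $C$ that defines $w$, then $dw(t)=w(t)w(t-)\,dF(t)$. Take $G=G^\star$ and condition on $(X,T,\varepsilon)$ and the earlier subjects, which fixes $h$. By Assumption 1,
$$\mathbb E[\tilde f\,w(\tilde m-)]=f+\int_{[0,m)}h(t)w(t-)\,dF(t),$$
$$\mathbb E\int_{[0,\tilde m)}h\,dw=\int_{[0,m)}\frac{h(t)}{w(t)}\,dw(t)=\int_{[0,m)}h(t)w(t-)\,dF(t).$$
The difference is $f$, whose mean given the earlier subjects is $R(v)$.

For two laws $F,F'$, let $\epsilon=|F-F'|([0,m))$. On $[0,m)$ we have $|w-w'|\le W^2\epsilon$, and hence $|w(t)w(t-)-w'(t)w'(t-)|\le2W^3\epsilon$. Since $|\tilde f-h|\le1$,
$$|L(G)-L(G')|\le\int_{[0,m)}|dw-dw'|\le W^2\epsilon+2W^3\epsilon\le3W^3\epsilon.\tag{7}$$
Cauchy–Schwarz gives $\epsilon\le2d_i$. Finally, $d_i\le d_\infty$ because, given $m$, the variable $\tilde m$ is a function of $\min(C,t^\star)$. ∎

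### Proof of Lemma 2

Let $D$ be right-continuous and of bounded variation, with $D(0-)=0$. For a convex, continuously differentiable $\varphi$ with $\varphi(0)=0$, the change-of-variables formula gives
$$\varphi(D(u-))\le\int_{[0,u)}\varphi'(D(t))\,dD(t).$$
The continuous part contributes equally to both sides, and at a jump convexity gives $\varphi(D(t))-\varphi(D(t-))\le\varphi'(D(t))\{D(t)-D(t-)\}$. Take $\varphi'(y)=\min(jy^+,1)$ and let $j\to\infty$. By dominated convergence,
$$D(u-)^+\le\int_{[0,u)}\mathbf 1\{D(t)>0\}\,dD(t).$$
Since $\tilde f_i\in[0,1]$, it follows that
$$\sum_a\kappa_{a,i-1}\eta_aZ_{a,i}=\tilde f_iD_i(\tilde m_i-)-\int_{[0,\tilde m_i)}h_i\,dD_i\le\tilde f_iD_i(\tilde m_i-)-D_i(\tilde m_i-)^+\le0.\tag{8}$$
Thus the total capital never increases, whatever the exit time and label of the subject. It starts below $1$.

By Lemma 1, $|Z_{a,i}|\le2W$ at level $0$ and $|Z_{a,i}|\le z_l$ at level $l\ge1$. Hence $|\eta_aZ_{a,i}|\le1/2$ and all capitals stay positive. Therefore $\kappa_{a,0}\prod_i(1+\eta_aZ_{a,i})\le1$. Take logarithms and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

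### Proof of Lemma 3

Condition on the variables $(X_i,T_i,\varepsilon_i)$ of all subjects, and consider one term $\xi$ of $\Xi(G_0^\star,G)$. Let $u,u',u^\star$ be the root densities under $G_0^\star,G,G^\star$, and put $\bar u=(u+u')/2$. We use only that $|\xi|\le1$ and $2\bar u\xi=u'-u$. Write
$$x=\|u^\star-u\|^2\le4\delta^2,\qquad x'=\|u^\star-u'\|^2,\qquad y=\|u-u'\|^2.$$
Then
$$\|u^\star-\bar u\|^2=\frac{x+x'}2-\frac y4,\qquad \langle u^\star-\bar u,u'-u\rangle=\frac{x-x'}2,\qquad \int\bar u^2\xi=0.$$
Expanding $(u^\star)^2$ around $\bar u$ gives
$$\mathbb E\xi=\int(u^\star-\bar u)^2\xi+\langle u^\star-\bar u,u'-u\rangle\le x-\frac y4,$$
$$\mathbb E\xi^2\le2\|u^\star-\bar u\|^2+2\int\bar u^2\xi^2=x+x'\le3x+2y.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{\xi/16}\le\exp(x/8-y/128)\le\exp(\delta^2/2-y/128).\tag{9}$$
Multiply these bounds over the subjects, then apply Markov's inequality and a union bound. With probability at least $1-1/n$,
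$$\Xi(G_0^\star,G)+\frac18\sum_id_i^2(G_0^\star,G)\le\tau\quad\text{for all }G\in\mathcal N_0.$$
On this event $G_0^\star$ is retained. If $G$ is retained, antisymmetry gives $\Xi(G_0^\star,G)\ge-\tau$, and the claim follows. ∎

### A quantile comparison

**Lemma 4.** *Let $n\ge2$, $y,y'\in[1/4,3/4]^n$ and $u\in[1/n,1-1/n]$. Let $Q,Q'$ be the $u$-quantiles of sums of independent Bernoulli variables with mean vectors $y,y'$. Then, with an absolute constant,*
$$|Q-Q'|\lesssim\Big|\sum_i(y_i-y_i')\Big|+\|y-y'\|_2^2+\log n.$$

*Proof.* The claim is trivial for bounded $n$, so let $n$ be large. We use Cramér's theorem for bounded summands (Feller, 1943). It gives an absolute constant $B$ such that any sum $Z$ of independent centred variables bounded by $1$, with variance $\sigma^2\ge B$, satisfies
$$\Big|\log\frac{\mathbb P(Z>x\sigma)}{1-\Phi(x)}\Big|\le\frac{B(1+x^3)}\sigma\qquad(0\le x\le\sigma/B).$$
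Apply this to both tails of the centred Bernoulli sum, for which $\sigma^2=\sum_iy_i(1-y_i)\ge3n/16$. Together with $\Phi(-|x|)\lesssim\Phi'(x)/(1+|x|)$, it yields
$$|\mathbb P(Z\le x\sigma)-\Phi(x)|\lesssim\Phi'(x)\log n/\sigma\qquad(|x|\le2\sqrt{\log n}).$$
Let $z=\Phi^{-1}(u)$, so that $|z|\le\sqrt{2\log n}$. Between the points $z\pm B_1\log n/\sigma$, the density $\Phi'$ changes by a factor $1+o(1)$. For a large enough constant $B_1$, the values of $\mathbb P(Z\le x\sigma)$ at these two points therefore lie on opposite sides of $u$. Hence
$$\Big|Q-\sum_iy_i-\sigma z\Big|\le B_1\log n,$$
and the same holds for $Q'$. The function $\sqrt{t(1-t)}$ is $1$-Lipschitz on $[1/4,3/4]$, so $|\sigma-\sigma'|\le\|y-y'\|_2$. Thus $|(\sigma-\sigma')z|\le\|y-y'\|_2^2+\log n$. ∎

### Proof of Theorem 1

Fix $v$, and let $\mathrm{rej}(v)$ be the probability that a label with score $v$ is excluded from (6).

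*The count under the true law.* Let $U_1,\dots,U_n$ be further independent uniform variables. Given the data, $Q_{G^\star}(v)$ has the law of $\sum_i\mathbf 1\{U_i\le\psi(L_i(G^\star))\}$. By Lemma 1 and because $\psi$ is affine, each indicator has mean $\psi(R(v))$ given the earlier subjects and uniforms. The indicators are therefore i.i.d., and
$$Q_{G^\star}(v)\sim\mathrm{Bin}\{n,\psi(R(v))\}.\tag{10}$$

*The floor.* Fix $G_0^\star\in\mathcal N_0$ within $\delta$ of $G^\star$, and let $\mathcal E$ be the event of Lemma 3. On $\mathcal E$ we have $G^\star\in\hat{\mathcal G}$, so
$$\mathrm{rej}(v)\le\phi_k(R(v))+1/n.\tag{11}$$
The variable $R(V)$ is stochastically at least uniform, and $\phi_k$ is non-increasing. Miscoverage is therefore $\mathbb E\,\mathrm{rej}(V)\le\bar\phi_k+1/n\le\alpha$. This proves (i).

*Agreement over the confidence set.* Work on $\mathcal E$ and take $G\in\hat{\mathcal G}$. Choose a retained $G_0$ within $\delta$ of $G$, and $G_l\in\mathcal N_l$ within $\delta_l$ of $G$ for $1\le l\le J$. Choose a chain for $G^\star$ in the same way, starting from $G_0^\star$. Every pair appears in both orders, so Lemma 2 bounds absolute values.

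For the pair $(G_0,G_0^\star)$, Lemmas 1 and 3 give
$$\sum_i\{L_i(G_0)-L_i(G_0^\star)\}^2\lesssim\tau\lesssim n\rho_n.\tag{12}$$
At level $0$ we have $\log(1/\kappa_{a,0})\le2H(\delta)+1$. Lemma 2 then gives $|\sum_i\{L_i(G_0)-L_i(G_0^\star)\}|\lesssim n\rho_n$.

A link $a=(G_l,G_{l-1})$ is a pair of level $l$, and $\log(1/\kappa_{a,0})\le2H(\delta_l)+(l+3)\log2\le3H_l$. If $H_l\le n$, Lemma 2 gives
$$\Big|\sum_iZ_{a,i}\Big|\le\eta_anz_l^2+3H_l/\eta_a\le7z_l\sqrt{nH_l}.$$
If $H_l>n$, the final bound follows directly from $|Z_{a,i}|\le z_l$. When $J\ge1$ we have $\delta_J>2\delta'$, so
$$\sum_{l=1}^J\delta_l\sqrt{nH_l}\lesssim\sqrt n\int_{\delta'}^\delta\sqrt{H(u)}\,du+\sqrt n\,\delta\lesssim n\rho_n.$$
The last link, from $G_J$ to $G$, contributes at most $12W^3n\delta_J\lesssim n\delta'$. Summing along both chains gives the first inequality in
$$\Big|\sum_i\{L_i(G)-L_i(G^\star)\}\Big|\lesssim n\rho_n,\qquad \sum_i\{L_i(G)-L_i(G^\star)\}^2\lesssim n\rho_n.$$
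The second follows from (12) and Lemma 1, since $G$ and $G^\star$ are within $\delta$ of $G_0$ and $G_0^\star$.

By Lemma 4 there is a deterministic integer $\Gamma\lesssim n\rho_n$ such that $Q_G(v)\le Q_{G^\star}(v)+\Gamma$ for all $G\in\hat{\mathcal G}$, whenever $\mathcal E$ holds and $U\in[1/n,1-1/n]$. These conditions fail with probability at most $3/n$. By (10),
$$\mathrm{rej}(v)\ge\phi_{k-\Gamma}(R(v))-4/n,\tag{13}$$
where the spare $1/n$ is kept for Theorem 2.

*The ceiling.* The beta integral gives $0\le\bar\phi_j-\bar\phi_{j-1}\le4W/(n+1)$. By the choice of $k$,
$$|\bar\phi_j-\alpha|\lesssim\min(\rho_n,1)\qquad\text{for }j\in\{k,k-\Gamma\}.$$
When $V$ is continuously distributed, $R(V)$ is uniform. Integrating (13) proves the first bound in (ii).

*Distance from the oracle.* For $0\le j<n$, let $U_{(j+1)}$ be the $(j+1)$th smallest of $U_1,\dots,U_n$, and let $\Theta_j$ be $\psi^{-1}(U_{(j+1)})$ clipped to $[0,1]$. For $j<0$ put $\Theta_j=0$. For $j\ge0$ we have $\phi_j(y)=\mathbb P\{U_{(j+1)}>\psi(y)\}$. In both cases $\mathbb E\Theta_j=\bar\phi_j$ and $\mathrm{Var}\,\Theta_j\le4W^2/n$. Hence, for $j\in\{k,k-\Gamma\}$,
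$$\mathbb E(\Theta_j-\alpha)^2\lesssim n^{-1}+\min(\rho_n,1)^2\lesssim\rho_n.\tag{14}$$
Let $\mathrm{err}(v)=|\mathrm{rej}(v)-\mathbf 1\{R(v)<\alpha\}|$, the probability that $\hat S$ and $S^\star$ disagree at score $v$. By (11) and (13),
$$\mathrm{err}(v)\le\frac4n+\sum_{j\in\{k,k-\Gamma\}}\mathbb P\{|\Theta_j-\alpha|\ge|R(v)-\alpha|\}.\tag{15}$$
Thus $\mathbb E\,\mathrm{err}(V)\le4/n+2\sum_j\mathbb E|\Theta_j-\alpha|\lesssim n^{-1/2}+\rho_n$, which completes (ii).

*Size.* Let $\mu$ be the law of $V$. The excess size is $\int[\mathbf 1\{R<\alpha\}-\mathrm{rej}]\,d\nu$. Split $\nu$ as $\lambda_0\mu+(\nu-\lambda_0\mu)$. The first part contributes $\lambda_0$ times the over-coverage. The second contributes at most
$$\lambda_1\mathbb E[\mathrm{err}(V)\,|R(V)-\alpha|]+(K+1+\lambda_0)\sup_{v:\,|R(v)-\alpha|\ge c_0}\mathrm{err}(v).$$
Insert (15), integrate in the first term, and use Markov's inequality in the second. Both are $\lesssim1/n+\sum_j\mathbb E(\Theta_j-\alpha)^2$, and (14) proves (iii). ∎

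### Proof of Theorem 2

We verify for blocks each input to the preceding proof. Because $\Lambda_0$ is continuous, almost surely no censoring before $t^\star$ ties with another censoring or with any $m_i$. A block has at most $b$ counted censorings, and they precede all its uncounted ones.

*Boundedness and balance.* Each factor in $w_{r,i}$ is at most
$$1+\frac{e^{2B_0}}{|\mathcal A_e|-1}\le1+\frac{4e^{2B_0}}{s_0b}.$$
Hence $w_{r,i}\le W$, and block losses lie in $[-W,W]$. Inequality (8) holds for each subject, and so for the block mean.

*Stability.* Put $d_e=d_H(p_{r,e},p_{r',e})$. The function $1/w_{r,i}$ is the survival function of a discrete law with hazards $p_{r,e}(i)$. Coupling two such laws by common uniforms shows that their $L^1$ distance is at most $2\sum_e|p_{r,e}(i)-p_{r',e}(i)|$. By (7) and Cauchy–Schwarz, the difference $Z$ between the block losses at $r$ and $r'$ satisfies
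$$|Z|\le\frac{12W^3}b\sum_ed_e\le12W^3\Big(\frac1b\sum_ed_e^2\Big)^{1/2}.\tag{16}$$
Along the path $p_t\propto p_{r,e}(r'/r)^t$, $0\le t\le1$, the speed of $\sqrt{p_t}$ is half the standard deviation of $\log(r'/r)$ under $p_t$. Hence $d_e\le d_\infty(r,r')$ and $|Z|\le12W^3d_\infty(r,r')$. Lemma 2 therefore holds for blocks.

*The confidence set.* Order the counted censorings by block and then by time. Condition on the earlier blocks, the variables $(X,T,\varepsilon)$ of the current block, its earlier censorings, and $t_e$. Then $i_e$ has law $p_{r^\star,e}$, as in the partial likelihood of Cox (1975). So (9) holds conditionally for each of at most $n$ terms. Iterated conditioning gives the conclusion of Lemma 3, with $\sum_ed_e^2\le16\tau$. By (16), the sum over blocks that corresponds to (12) is $\lesssim\tau/b\lesssim N\delta^2+H(\delta)+1\lesssim N\rho_N$.

*The count under the true law.* Let $L_i^\circ$ be $L_i(r^\star)$, modified so that a subject whose censoring is not counted has $\tilde f_i=f_i$. Expanding (4) gives
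$$L_i^\circ-f_i=\sum_{e:\ i\in\mathcal A_e}\{f_i-h_i(t_e)\}\,w_{r^\star,i}(t_e-)\Big\{\frac{\mathbf 1\{i_e\ne i\}}{1-p_{r^\star,e}(i)}-1\Big\},$$
where the sum is over counted censorings. The values $w_{r,i}(t_e)$ do not depend on which subject is censored at $t_e$, so neither does $h_i(t_e)$. Under the conditioning above, each summand has mean zero. Since $L_i(r^\star)\ge L_i^\circ$, the block loss has mean at least $R(v)$ given the earlier blocks. The count in (10) thus stochastically dominates $\mathrm{Bin}\{N,\psi(R(v))\}$. This gives (11) and the floor.

Now suppose that $\mathbb P\{\min(T,C)\ge t^\star\}\ge s_0$. A block can contain an uncounted censoring only if fewer than $s_0b/2$ of its subjects reach $t^\star$. By Chernoff's bound this has probability at most $e^{-s_0b/8}\le n^{-2}$. The conditional mean of the block loss is then at most $R(v)+Wn^{-2}$. The count can therefore be coupled to equal the binomial variable except with probability $Nn^{-2}\le1/N$. This gives (13) with $N$ in place of $n$, and the rest of the proof is unchanged. ∎

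### Proof of Theorem 3

*The alternatives.* Put $u_\ell=1/\{(K+1)\pi_\ell\}-1$, so that $\sum_\ell\pi_\ell u_\ell=0$. Fix $\beta_0>0$ with $\beta_0|u_\ell|\le1/2$ for all $\ell$, and take $c\le\min\{\beta_0,(1-g_{\min})/(1+g_{\min})\}$. For $|\beta|\le\beta_0$, let $P_j^\beta$ be the outcome law with the same covariate distribution, with $m=t^\star$, and with
$$P_j^\beta(Y=\ell\mid X)=\pi_\ell\{1+\beta u_\ell(\gamma-\sigma_j)\}.$$
The factor in braces lies in $[0,2]$. Because $\sigma_j^2=1$, the likelihood ratio of one observation under $(P_j^\beta,G_j)$, relative to $(P_0,G_0)$, is $1+\sigma_j\zeta$, where
$$\zeta=\Delta\{\gamma-\beta(1-\gamma^2)u_Y\}-(1-\Delta)\frac{\gamma g_0}{1-g_0}.$$
Under $(P_0,G_0)$, whose expectation we write as $\mathbb E_0$, the signs are independent of all other variables. Let $\Lambda_j=\prod_i(1+\sigma_{ij}\zeta_i)$. Since $\zeta^2\lesssim\gamma^2+\beta^2$, a small enough $c$ ensures that
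$$\mathbb E_0\Lambda_j^2=(1+\mathbb E_0\zeta^2)^n\le\sqrt M\qquad\text{whenever }|\beta|\le\gamma_n.\tag{17}$$

Let $F_0$ be the distribution function of $V$ under $P_0$, and put
$$\omega(y)=-\mathbb E_0[u_Y\mathbf 1\{F_0(V)\le y\}].$$
The variable $u_Y$ is a bounded, strictly increasing function of $V$ with mean zero. So $\omega$ is Lipschitz and strictly concave, and it vanishes at $0$ and $1$. It is therefore positive on $(0,1)$. Also $\omega(1-\alpha)=1-\alpha-\mathbb E_0|S^\star|/(K+1)$.

*Part (i).* Take $\beta=\gamma_n$ and $\theta=\beta\gamma$. The joint likelihood ratio of the calibration sample and the test pair $(X,Y)$ is $\Lambda_j\{1+\beta u_Y(\gamma-\sigma_j)\}$. Given everything except the signs, these $M$ ratios are independent, with common mean $1+\theta u_Y$. By (17), their average is within $(4\sqrt M/M)^{1/2}\le2/n$ of that mean in $L^1$. Averaging the coverage requirement over $j$ gives
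$$1-\alpha-\frac2n\le\mathbb E_0[\mathbf 1\{Y\in S\}(1+\theta u_Y)]=(1-\theta)\,\mathbb P_0(Y\in S)+\theta\,\frac{\mathbb E_0|S|}{K+1}.$$
Let $x$ be the excess size of $S$. The oracle set is $\{\ell:\pi_\ell\ge\pi^\star\}$ for some $\pi^\star\in(0,1]$, so it maximises $\sum_{\ell\in S}(\pi_\ell-\pi^\star)$ pointwise. Hence $\mathbb P_0(Y\in S)\le1-\alpha+\pi^\star x$. Substituting,
$$\theta\,\omega(1-\alpha)-\frac2n\le x\Big\{(1-\theta)\pi^\star+\frac\theta{K+1}\Big\}.$$
The factor in braces lies between $c_1=\min\{\pi^\star,1/(K+1)\}$ and $1$, so $x\ge\theta\omega(1-\alpha)-2/(c_1n)$.

To obtain the stated remainder $2/n$, we sharpen the $L^1$ bound. The mean conditional variance of each ratio is at most $4(\mathbb E_0\Lambda_j^2-1)+\beta^2\sup u_\ell^2$. Here $\mathbb E_0\Lambda_j^2\le M^{t/2}$ with $t\lesssim c^2$, and $M^{t/2}-1\le t\sqrt M$ for $t\le1$ by convexity. The variance is thus $\lesssim c^2\sqrt M$. For small $c$ the $L^1$ error is at most $2c_1/n$ in place of $2/n$, and the same calculation gives $x\ge\theta\omega(1-\alpha)-2/n$. Taking $c\le\omega(1-\alpha)$ proves (i).

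*Part (ii).* Take $\beta=\pm\beta_0$. Since $m=t^\star$, the fitted weight is a function $\hat w(X)$. Under $G_j$, the training triples have the same law for both signs of $\beta$, with likelihood ratio $\Lambda_j$ evaluated at $\beta=0$.

With the training sample fixed, let $\chi_j$ be the $L^2$ norm of $\mathbb E[\sigma_j\hat w(X)\mid X']$. Bessel's inequality gives $\sum_j\chi_j^2\le W^2$. By Cauchy–Schwarz and (17),
$$\frac1M\sum_j\mathbb E_0[\Lambda_j\chi_j]\le WM^{-1/4}\le W/n.$$
Fix a $j$ such that $\chi_j$ has mean at most $W/n$ under $G_j$.

Given the training sample, define
$$\Psi(y)=\mathbb E_0[\Delta\hat w\,\mathbf 1\{F_0(V)\le y\}],$$
and let $\hat\Psi$ be the corresponding average over the calibration sample. The slope of $\Psi$ lies between $g_0$ and $g_0W$. The solution $y_0$ of $\Psi(y_0)=(1-\alpha)\Psi(1)$ therefore lies in $[(1-\alpha)/W,\,1-\alpha/W]$. It depends only on the training sample.

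Under either law $(P_j^{\pm\beta_0},G_j)$, the conditional mean of $\hat\Psi(y)-\Psi(y)$ is $\mathbb E_0[\sigma_j\zeta\Delta\hat w\mathbf 1\{F_0(V)\le y\}]$. Its absolute value is $\lesssim\chi_j$, uniformly in $y$. Symmetrisation and Doob's inequality bound the expected supremum of the centred process by a constant times $n^{-1/2}$. So $\epsilon=\sup|\hat\Psi-\Psi|+W/n$ has mean $\lesssim n^{-1/2}$.

By (2), the test subject is covered if $F_0(V)<y_0-2\epsilon/g_0$ and missed if $F_0(V)>y_0+2\epsilon/g_0$. Under $P_j^\beta$, the event $\{F_0(V)\le y\}$ has probability $y-\beta\gamma\omega(y)$. The two coverages are thus
$$\mathbb Ey_0\mp\beta_0\gamma\,\mathbb E\omega(y_0)+O(n^{-1/2}).$$
The law of $y_0$ is the same in both cases, and $\omega(y_0)$ is bounded below by a positive constant. One of the two coverages is therefore at least $c\gamma-Bn^{-1/2}$ from $1-\alpha$. ∎

### Proof of Corollary 1

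For a finite model, let $\delta=\delta'\to0$ in (1). If $H(u)\le u^{-p}$, take $\delta=n^{-1/(2+p)}$, with $\delta'=1/n$ when $p<2$ and $\delta'=n^{-1/p}$ when $p>2$. This gives the upper bounds.

For the lower bounds, let $\pi(X')$ be uniform on the part of the simplex where every coordinate is at least $1/\{2(K+1)\}$. Then $V$ has a continuous positive density on the interior of its support, so Assumption 4 holds. For the first row, apply Theorem 3 with $\gamma=\gamma_n$. The remainders are negligible because $\log M\ge4\log n$.

For the other rows, note that $d_\infty(G_0,G_j)\le B_2\gamma$ for a constant $B_2$. The entropy of $\mathcal G_{M,\gamma}$ is thus at most $\log(M+1)\mathbf 1\{u<B_2\gamma\}$. It is at most $u^{-p}$ for every $u$ if we take
$$\gamma=\min\big\{\gamma_n,\ B_2^{-1}(\log(M+1))^{-1/p}\big\}.$$
With $\log M\asymp n^{p/(2+p)}$, both $\gamma$ and $\gamma_n$ are of order $n^{-1/(2+p)}$. Theorem 3 then gives the price for $p<2$, and the error of the weighted procedure for every $p$. With $\log M\asymp n$, we have $\gamma_n\asymp1$ and $\gamma\asymp n^{-1/p}$, which gives the price for $p>2$. ∎
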